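# Hybrid projection with Cesàro means for split equilibrium problems and general systems of variational inequalities under a sharp cyclic gain condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deepho, Martínez-Moreno, Sitthithakerngkiet and Kumam approximate the nearest common solution of a split equilibrium problem, a fixed point problem and a general system of $N$ variational inequalities. They require the operators of the system to be $\eta_i$-inverse-strongly monotone and its coefficients to satisfy $\lambda_i<2\eta_i$. We replace both requirements by one inequality $\varrho\le1$, where $\varrho$ is computed from the coefficients and from compact planar regions containing the scaled relative graphs of the operators. Under this inequality a modified hybrid Cesàro mean method converges strongly, whether or not the operators are monotone.

The condition is sharp when $N\ge2$ and the last region is the closure of its interior. In that case, if $\varrho>1$, some admissible systems have solutions but no nearest one. Moreover, every deterministic method based on operator values fails to converge weakly to the solution of some uniquely solvable system in a separable Hilbert space. For two inverse-strongly monotone operators the exact range is $\lambda_1/\eta_1+\lambda_2/\eta_2\le4$.

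*MSC:* 47H10, 47J25, 49J40

*Keywords:* Split equilibrium problem; General system of variational inequalities; Fixed point problem; Cesàro means; Scaled relative graph

## 1. Introduction

Throughout, $C$ and $Q$ are nonempty closed convex subsets of real Hilbert spaces $H_1$ and $H_2$. We write $P_C$ for the metric projection onto $C$ and $Fix(S)$ for the fixed point set of a mapping $S$. For $B:C\to H_1$, put
$$VI(C,B)=\{x\in C:\langle Bx,y-x\rangle\ge0\ \ \forall y\in C\}.$$
The mapping $B$ is *monotone* if $\langle Bx-By,x-y\rangle\ge0$ for all $x,y\in C$. It is *$\eta$-inverse-strongly monotone*, where $\eta>0$, if this inner product is always at least $\eta\|Bx-By\|^2$.

Such hypotheses can be treated together through the scaled relative graph of Ryu, Hannah and Yin [1]. For $x\ne y$ in $C$, let $\xi=(x-y)/\|x-y\|$ and $b=(Bx-By)/\|x-y\|$, and define
$$\zeta_B(x,y)=\langle b,\xi\rangle+\mathrm i\,\|b-\langle b,\xi\rangle\xi\|\in\mathbb C. \tag{1.1}$$
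A *region* is a nonempty compact set $\Sigma\subset\mathbb C$ that is symmetric about the real axis. We say that $B$ is *of class $\Sigma$* if all the numbers (1.1) lie in $\Sigma$. The usual hypotheses translate as follows.

| Hypothesis on $B$ | Condition on $\zeta=\zeta_B(x,y)$ |
|---|---|
| monotone | $\operatorname{Re}\zeta\ge0$ |
| $\mu$-strongly monotone | $\operatorname{Re}\zeta\ge\mu$ |
| $M$-Lipschitzian | $\lvert\zeta\rvert\le M$ |
| $\eta$-inverse-strongly monotone | $\operatorname{Re}\zeta\ge\eta\lvert\zeta\rvert^2$ |
| relaxed $(\nu,\mu)$-cocoercive | $\operatorname{Re}\zeta\ge\mu-\nu\lvert\zeta\rvert^2$ |

We study the following two problems together with a fixed point problem.

**Problem 1** (*The split equilibrium problem* [2]). Given bifunctions $F_1:C\times C\to\mathbb R$ and $F_2:Q\times Q\to\mathbb R$ and a bounded linear operator $A:H_1\to H_2$, find a point of
$$\Gamma=\{x\in EP(F_1):Ax\in EP(F_2)\}.$$
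Here $EP(F_1)=\{x\in C:F_1(x,y)\ge0\ \forall y\in C\}$, and $EP(F_2)\subseteq Q$ is defined in the same way.

**Problem 2** (*The general system of variational inequalities*). Given $B_i:C\to H_1$ and $\lambda_i>0$, find $x_1^*,\dots,x_N^*\in C$ such that, with $x_{N+1}^*=x_1^*$,
$$\langle\lambda_iB_ix_i^*+x_{i+1}^*-x_i^*,\,x-x_{i+1}^*\rangle\ge0,\qquad\forall x\in C,\ i=1,\dots,N. \tag{1.2}$$
A solution is determined by its first component, and the first components are exactly the fixed points of
$$G=P_C(I-\lambda_NB_N)\cdots P_C(I-\lambda_1B_1).$$

In 2004, Verma [3] treated two-step systems with relaxed cocoercive Lipschitzian operators by a contraction argument. In 2008, Ceng, Wang and Yao [4] treated $N=2$ with $\eta_i$-inverse-strongly monotone operators and $\lambda_i<2\eta_i$.

Deepho et al. [5, Theorem 3.1] kept the hypotheses of [4] for arbitrary $N$. They combined the shrinking projection method [6] with Cesàro means:
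$$\begin{cases}
u_n=T_{r_n}^{F_1}\big(x_n+\gamma A^*(T_{r_n}^{F_2}-I)Ax_n\big),\qquad y_n=Gu_n,\\
z_n=\alpha_ny_n+\frac{1-\alpha_n}{n+1}\sum_{j=0}^nS^jy_n,\\
C_{n+1}=\{z\in C_n:\|z_n-z\|\le\|x_n-z\|\},\qquad x_{n+1}=P_{C_{n+1}}x_0.
\end{cases}\tag{1.3}$$
The resolvents $T_r^F$ are recalled in Section 2, and the mean is written as in the proof in [5]. Their theorem asserts strong convergence to the common solution nearest to $x_0$. It describes $\{S^j\}$ as a sequence of nonexpansive mappings, while its proof uses the powers of one mapping. Our result covers both readings.

Related schemes appear in [7,8]. The recent work of Sulaver [9] on equilibrium, fixed point and two-step system constraints still assumes inverse-strong monotonicity and $\lambda_i<2\eta_i$.

For $N\ge2$ the solutions of (1.2) depend on the $\lambda_i$. A bound on these numbers therefore restricts the problems that can be solved, and cannot be met by taking smaller steps. We determine how far this restriction, and the hypothesis on the operators, can be relaxed.

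For regions $\Sigma_1,\dots,\Sigma_N$ and $t\in[-1,1]$, let
$$g_i(t)=\max_{\zeta\in\Sigma_i}\Big[(1-\lambda_i\operatorname{Re}\zeta)\,t+\lambda_i|\operatorname{Im}\zeta|\sqrt{1-t^2}\Big]_+, \tag{1.4}$$
where $[s]_+=\max\{s,0\}$. Define the *cyclic gain*
$$\varrho=\max\Big\{\prod_{i=1}^Ng_i(\langle\xi_i,\xi_{i+1}\rangle):\ \xi_i\in\mathbb R^N,\ \|\xi_i\|=1,\ \xi_{N+1}=\xi_1\Big\}. \tag{1.5}$$
For operators $B_i$ of class $\Sigma_i$ we prove the following.

- If $\varrho\le1$, a modification of (1.3) converges strongly to the nearest common solution, provided one exists (Theorem 3.1). The hypotheses of [5] imply $\varrho=1$.
- If $\varrho>1$, $N\ge2$ and $\Sigma_N$ is the closure of its interior, then these systems encode every Lipschitzian variational inequality on a ball (Theorem 3.2). Consequently no deterministic method based on operator values solves them all (Theorem 3.3).

Sharpness refers to the whole class of problems with the given regions and coefficients. A particular set $C$, or a particular operator, may allow more.

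The closest earlier results are the composition rules for conically averaged mappings of Bartz, Dao and Phan [10] and of Giselsson and Moursi [11]. They show that $G$ is conically averaged in the interior of the range found in Corollary 4.2. Under $\varrho\le1$ in general, $G$ need not be conically averaged (Example 5.2). Combining gains and angles around a loop is an idea from the secant criterion in control theory [12,13].

The algorithm uses known devices: the extragradient step [14], its hybrid form [15], and half-spaces strengthened by residual terms [16,17]. The lower bounds use the resisting oracle principle [18]. Our contribution is the criterion (1.5), the resulting reduction of (1.2) to a monotone problem, and the matching converse.

## 2. Preliminaries

Recall that $p=P_Cx$ if and only if $p\in C$ and $\langle x-p,z-p\rangle\le0$ for all $z\in C$. The projection is *firmly nonexpansive*:
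$$\|P_Cx-P_Cy\|^2\le\langle x-y,P_Cx-P_Cy\rangle. \tag{2.1}$$
If $T$ is firmly nonexpansive and $Tp=p$, then
$$\langle x-p,Tx-x\rangle\le-\|Tx-x\|^2,\qquad\|Tx-p\|^2\le\|x-p\|^2-\|Tx-x\|^2. \tag{2.2}$$
For a finite convex combination $z=\sum_jt_jy_j$ and any $p$,
$$\|z-p\|^2+\sum_jt_j\|y_j-z\|^2=\sum_jt_j\|y_j-p\|^2. \tag{2.3}$$

We impose the standard conditions on a bifunction $F:C\times C\to\mathbb R$. For all $x,y,z\in C$:

- (A1) $F(x,x)=0$;
- (A2) $F(x,y)+F(y,x)\le0$;
- (A3) $\limsup_{t\downarrow0}F(tz+(1-t)x,y)\le F(x,y)$;
- (A4) $F(x,\cdot)$ is convex and lower semicontinuous.

**Lemma 2.1** ([19]). *Let $F$ satisfy (A1)–(A4) and let $r>0$. For each $x\in H_1$ there is a unique $z=T_r^Fx\in C$ such that*
$$F(z,y)+\tfrac1r\langle y-z,z-x\rangle\ge0,\qquad\forall y\in C.$$
*The mapping $T_r^F$ is firmly nonexpansive, and $Fix(T_r^F)=EP(F)$ is closed and convex.*

The next two lemmas are also known. We include the short computations.

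**Lemma 2.2.** *In the setting of Lemma 2.1, $\|x-T_r^Fx\|\ge\min\{r,1\}\|x-T_1^Fx\|$. In particular, for $b\in H_1$ and $0<\tau\le1$,*
$$\|x-P_C(x-\tau b)\|\ge\tau\|x-P_C(x-b)\|.$$

**Proof.** Put $u=x-T_r^Fx$ and $v=x-T_1^Fx$. Test each defining inequality at the other resolvent, add, and use (A2). This gives $\langle u-v,v-u/r\rangle\ge0$. By the Cauchy–Schwarz inequality,
$$(\|u\|-r\|v\|)(\|u\|-\|v\|)\le0,$$
which proves the first claim. For the second, take $F(z,y)=\langle b,y-z\rangle$. □

**Lemma 2.3** ([14,15,20]). *Let $\Phi:C\to H_1$ be monotone and $L$-Lipschitzian. Then $VI(C,\Phi)$ is closed and convex, and it is nonempty if $C$ is bounded. If $u\in C$, $\tau>0$, $v=P_C(u-\tau\Phi u)$ and $y=P_C(u-\tau\Phi v)$, then*
$$\|y-p\|^2\le\|u-p\|^2-(1-\tau^2L^2)\|u-v\|^2,\qquad\forall p\in VI(C,\Phi).$$

**Proof.** For the first assertions see [20, Chapter III]. Monotonicity gives $\langle\Phi v,p-v\rangle\le0$. Hence, by (2.2),
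$$\begin{aligned}\|y-p\|^2&\le\|u-p\|^2-\|u-y\|^2+2\tau\langle\Phi v,v-y\rangle\\
&=\|u-p\|^2-\|u-v\|^2-\|v-y\|^2+2\langle u-\tau\Phi v-v,y-v\rangle.\end{aligned}$$
By the definition of $v$, the last term is at most
$$2\tau\langle\Phi u-\Phi v,y-v\rangle\le\tau^2L^2\|u-v\|^2+\|v-y\|^2.\qquad\square$$

Now let each $B_i$ be of class $\Sigma_i$, and put $R_i=I-\lambda_iB_i$. The key step is to remove the last projection from $G$. Define
$$W=R_N(P_CR_{N-1})\cdots(P_CR_1),\qquad\Phi=I-W, \tag{2.4}$$
$$\Lambda=\prod_{i=1}^N\max_{\zeta\in\Sigma_i}|1-\lambda_i\zeta|,\qquad L=1+\Lambda. \tag{2.5}$$

**Lemma 2.4.** *The mappings $W$ and $G$ are $\Lambda$-Lipschitzian, $Fix(G)=VI(C,\Phi)$, and*
$$\langle\Phi x-\Phi y,x-y\rangle\ge(1-\varrho)\|x-y\|^2,\qquad\forall x,y\in C. \tag{2.6}$$
*Thus $\Phi$ is $L$-Lipschitzian, and it is monotone when $\varrho\le1$.*

**Proof.** Let $x\ne y$, $\xi=(x-y)/\|x-y\|$ and $\zeta=\zeta_{B_i}(x,y)$. By (1.1),
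$$\frac{R_ix-R_iy}{\|x-y\|}=(1-\lambda_i\operatorname{Re}\zeta)\xi-\lambda_ib^\perp,\qquad b^\perp\perp\xi,\quad\|b^\perp\|=\operatorname{Im}\zeta.$$
This vector has norm $|1-\lambda_i\zeta|$, which gives the Lipschitz bounds. The same decomposition shows that, for every unit vector $\xi'$,
$$\langle R_ix-R_iy,\xi'\rangle\le g_i(\langle\xi,\xi'\rangle)\|x-y\|. \tag{2.7}$$
Since $G=P_C(I-\Phi)$, we have $Fix(G)=VI(C,\Phi)$.

To prove (2.6), put $x^1=x$ and $y^1=y$. For $i<N$, put $x^{i+1}=P_CR_ix^i$ and $y^{i+1}=P_CR_iy^i$. Write $d_i=x^i-y^i$. If some $d_i$ vanishes, then $Wx=Wy$, and (2.6) holds because $\varrho\ge0$.

Otherwise let $\xi_i=d_i/\|d_i\|$. By (2.1) and (2.7), for $i<N$,
$$\|d_{i+1}\|\le\langle R_ix^i-R_iy^i,\xi_{i+1}\rangle\le g_i(\langle\xi_i,\xi_{i+1}\rangle)\|d_i\|.$$
For $i=N$ use (2.7) with $\xi'=\xi_{N+1}:=\xi_1$. We obtain
$$\langle Wx-Wy,\xi_1\rangle\le g_N(\langle\xi_N,\xi_1\rangle)\|d_N\|\le\|d_1\|\prod_{i=1}^Ng_i(\langle\xi_i,\xi_{i+1}\rangle).$$
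The $\xi_i$ span a space of dimension at most $N$, so the product is at most $\varrho$. Multiplying by $\|d_1\|$ gives (2.6). □

## 3. Main result

**Theorem 3.1.** *Let $A:H_1\to H_2$ be a bounded linear operator, and let $F_1$ and $F_2$ satisfy (A1)–(A4) on $C$ and $Q$. For $i=1,\dots,N$, let $\lambda_i>0$ and let $B_i:C\to H_1$ be of class $\Sigma_i$. Assume that*
$$\varrho\le1.$$
*Let $S_0,S_1,\dots$ be nonexpansive self-mappings of $C$ such that*
$$\mathcal F:=\Gamma\cap Fix(G)\cap\bigcap_{j\ge0}Fix(S_j)\ne\emptyset.$$
*Let $\Phi$ and $L$ be given by (2.4) and (2.5). Choose $0\le\alpha_n\le a<1$ and $r_n>0$ with $\liminf_nr_n>0$, and choose $\gamma,\tau>0$ with $\gamma\|A\|^2<2$ and $\tau L<1$. For $x_0\in H_1$, set $C_1=C$, $x_1=P_Cx_0$ and*
$$\begin{cases}
d_n=(T_{r_n}^{F_2}-I)Ax_n,\qquad w_n=x_n+\gamma A^*d_n,\qquad u_n=T_{r_n}^{F_1}w_n,\\
v_n=P_C(u_n-\tau\Phi u_n),\qquad y_n=P_C(u_n-\tau\Phi v_n),\\
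z_n=\alpha_ny_n+\frac{1-\alpha_n}{n+1}\sum_{j=0}^nS_jy_n,\\
C_{n+1}=\{z\in C_n:\|z_n-z\|^2+\delta_n\le\|x_n-z\|^2\},\\
x_{n+1}=P_{C_{n+1}}x_0,
\end{cases}\tag{3.1}$$
*where*
$$\begin{aligned}\delta_n={}&\gamma(2-\gamma\|A\|^2)\|d_n\|^2+\|u_n-w_n\|^2+(1-\tau^2L^2)\|u_n-v_n\|^2\\
&+\alpha_n\|y_n-z_n\|^2+\frac{1-\alpha_n}{n+1}\sum_{j=0}^n\|S_jy_n-z_n\|^2.\end{aligned}$$
*Then $\mathcal F$ is closed and convex, and $\{x_n\}$ converges strongly to $P_{\mathcal F}x_0$. Moreover,*
$$\tau^2(1-\tau^2L^2)\sum_{n\ge1}\|u_n-Gu_n\|^2\le\sum_{n\ge1}\delta_n\le\operatorname{dist}(x_0,\mathcal F)^2. \tag{3.2}$$

The choice $S_j=S^j$ gives the Cesàro means of a single mapping, and then $\bigcap_jFix(S_j)=Fix(S)$.

**Proof.** **Step 1.** *The iteration is well defined and $\mathcal F\subseteq C_n$.*

Fixed point sets of nonexpansive mappings on $C$ are closed and convex. By Lemmas 2.1, 2.3 and 2.4, so is $\mathcal F$.

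Let $p\in\mathcal F$. By (2.2), $\langle Ax_n-Ap,d_n\rangle\le-\|d_n\|^2$. Therefore
$$\|w_n-p\|^2\le\|x_n-p\|^2-\gamma(2-\gamma\|A\|^2)\|d_n\|^2.$$
By (2.2) again, and by Lemmas 2.3 and 2.4,
$$\begin{aligned}\|u_n-p\|^2&\le\|w_n-p\|^2-\|u_n-w_n\|^2,\\ \|y_n-p\|^2&\le\|u_n-p\|^2-(1-\tau^2L^2)\|u_n-v_n\|^2.\end{aligned}$$
Since $\|S_jy_n-p\|\le\|y_n-p\|$, identity (2.3) gives
$$\|z_n-p\|^2+\alpha_n\|y_n-z_n\|^2+\frac{1-\alpha_n}{n+1}\sum_{j=0}^n\|S_jy_n-z_n\|^2\le\|y_n-p\|^2.$$
The sum of these four inequalities is $\|z_n-p\|^2+\delta_n\le\|x_n-p\|^2$. The inequality defining $C_{n+1}$ is affine in $z$. By induction, every $C_n$ is closed and convex and contains $\mathcal F$.

**Step 2.** *The sequence converges and (3.2) holds.*

For $m>n$ we have $x_m\in C_n$, so
$$\|x_m-x_n\|^2\le\|x_m-x_0\|^2-\|x_n-x_0\|^2.$$
Also $\|x_n-x_0\|\le\operatorname{dist}(x_0,\mathcal F)$. Hence $\|x_n-x_0\|$ is nondecreasing and bounded, and $\{x_n\}$ is a Cauchy sequence. Its limit $q\in C$ satisfies
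$$\|q-x_0\|\le\operatorname{dist}(x_0,\mathcal F). \tag{3.3}$$
Since $x_{n+1}\in C_{n+1}$,
$$\sum_n\big(\|z_n-x_{n+1}\|^2+\delta_n\big)\le\sum_n\|x_n-x_{n+1}\|^2\le\operatorname{dist}(x_0,\mathcal F)^2.$$
Lemma 2.2 gives $\|u_n-v_n\|\ge\tau\|u_n-Gu_n\|$, and (3.2) follows.

**Step 3.** *The limit is $P_{\mathcal F}x_0$.*

By Step 2, $d_n\to0$, and $w_n,u_n,v_n,z_n$ all tend to $q$. So does $y_n$, because $\|y_n-v_n\|\le\tau L\|u_n-v_n\|$.

Lemma 2.2 and $\liminf_nr_n>0$ yield
$$\|Ax_n-T_1^{F_2}Ax_n\|\to0,\qquad\|w_n-T_1^{F_1}w_n\|\to0.$$
By continuity of the resolvents, $q\in\Gamma$. By (3.2) and continuity of $G$, we have $Gq=q$.

Fix $j\geq0$. Since $\alpha_n\le a<1$ and $\sum_n\delta_n<\infty$, the series $\sum_{n>j}\|S_jy_n-z_n\|^2/(n+1)$ converges. Its numerators tend to $\|S_jq-q\|^2$, so $S_jq=q$.

Thus $q\in\mathcal F$, and (3.3) gives $q=P_{\mathcal F}x_0$. □

We turn to the converse. In the next theorem, $f$ need not be monotone. Its normalization is harmless, since multiplying $f$ by a positive constant does not change $VI(K,f)$.

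**Theorem 3.2.** *Let $N\ge2$, let $\Sigma_N$ be the closure of its interior, and suppose that $\varrho>1$. There is $c\in(0,1]$, depending only on the regions and the $\lambda_i$, with the following property.*

*Let $K$ be the closed unit ball of a real Hilbert space $E$, and put $H_1=E^{2N}\oplus\mathbb R^{2N}$. There exist a bounded closed convex set $C\subset H_1$, an affine isometry $\iota:K\to C$, and affine mappings $B_i$ of class $\Sigma_i$ for $i<N$, such that every $1$-Lipschitzian $f:K\to K$ gives rise to a mapping $B_N$ of class $\Sigma_N$ with*
$$G(C)\subseteq\iota(K),\qquad G(\iota y)=\iota P_K(y-cf(y))\quad(y\in K). \tag{3.4}$$
*In particular, $Fix(G)=\iota(VI(K,f))$.*

*The value $B_Nx$ depends on $f$ only through $f(\bar x)$, where $x\mapsto\bar x\in K$ is a fixed mapping. The diameter of $C$ is bounded independently of $E$.*

**Proof.** Indices are read modulo $N$.

**Step 1.** *A linear cycle with gain exactly one.*

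Choose unit vectors $\xi_i$ attaining (1.5), and regard them as vectors of $\mathbb R^{2N}$. Put $t_i=\langle\xi_i,\xi_{i+1}\rangle$. Choose $\zeta_i\in\Sigma_i$ with $\operatorname{Im}\zeta_i\ge0$ attaining the maximum $g_i(t_i)>0$ in (1.4).

Write $\xi_{i+1}=t_i\xi_i-\sqrt{1-t_i^2}\,\nu_i$ with a unit vector $\nu_i\perp\xi_i$. Extend $\xi_i,\nu_i$ to an orthonormal basis and rotate consecutive pairs of basis vectors through a right angle. This gives an orthogonal skew-symmetric matrix $J_i$ with $J_i\xi_i=\nu_i$. Set
$$Z_i=(\operatorname{Re}\zeta_i)I+(\operatorname{Im}\zeta_i)J_i,\qquad b_i=\langle(I-\lambda_iZ_i)\xi_i,\xi_{i+1}\rangle.$$
Then $b_i=g_i(t_i)$, so $\prod_ib_i>1$. After a small change of $\zeta_N$, this inequality still holds and $\zeta_N$ is an interior point of $\Sigma_N$.

Now keep all the matrices fixed, and move $\xi_2$ along the unit sphere to a vector orthogonal to $(I-\lambda_1Z_1)\xi_1$. The product changes continuously to $0$. Stopping on the way, we obtain
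$$b_1b_2\cdots b_N=1. \tag{3.5}$$
Put $\beta_1=1$ and $\beta_i=b_1\cdots b_{i-1}\ne0$. Choose $\varepsilon>0$ so small that $\Sigma_N$ contains the closed disc of radius $\varepsilon$ about $\zeta_N$, and that $c:=\lambda_N\varepsilon|\beta_N|\le1$.

**Step 2.** *The set and the operators.*

Let matrices of order $2N$ act on both summands of $H_1$. For $\xi=(\xi^k)\in\mathbb R^{2N}$ and $y\in E$, write $\xi\otimes y=(\xi^ky)_k\in E^{2N}$. Fix orthonormal vectors $e_1,\dots,e_N\in\mathbb R^{2N}$. For $y\in E$ and $(w,s)\in H_1$, define
$$\iota_i(y)=(\xi_i\otimes y,e_i),\qquad\pi_i(w,s)=\sum_{k=1}^{2N}\xi_i^kw_k.$$
Each $\iota_i$ is an affine isometry, each $\pi_i$ is linear with norm at most one, and $\pi_i\iota_i=I$. Put
$$D_i=\iota_i(\beta_iK),\qquad C=\overline{\operatorname{conv}}\bigcup_{i=1}^ND_i,\qquad\iota=\iota_1,\qquad\bar x=P_K(\pi_Nx/\beta_N).$$
The diameter of $C$ is bounded in terms of the $\beta_i$. Note also that $P_{D_i}=\iota_iP_{\beta_iK}\pi_i$.

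For a constant $\omega>0$ to be chosen below, let
$$\begin{aligned}B_ix&=Z_ix-\frac{\omega}{\lambda_i}(0,e_{i+1})\qquad(i<N),\\
B_Nx&=Z_Nx-\frac{\omega}{\lambda_N}(0,e_1)+\varepsilon|\beta_N|\,(\xi_1\otimes f(\bar x),0).\end{aligned}$$
On $H_1$ we have $J_id\perp d$ and $\|J_id\|=\|d\|$ for every $d$. Hence the number (1.1) for $Z_i$ is always $\operatorname{Re}\zeta_i+\mathrm i|\operatorname{Im}\zeta_i|$. Thus $B_i$ is of class $\Sigma_i$ for $i<N$.

The last term of $B_N$ is $\varepsilon$-Lipschitzian, and the right side of (1.1) is a nonexpansive function of $b$. So $\zeta_{B_N}(x,y)$ is within $\varepsilon$ of $\zeta_N$ or of its conjugate. Therefore $B_N$ is of class $\Sigma_N$.

**Step 3.** *Computation of $G$.*

For $x\in C$, write $R_ix=\tilde x+\omega(0,e_{i+1})$ and put $p=P_{D_{i+1}}\tilde x$. The vector $\tilde x$ does not depend on $\omega$, and it is bounded uniformly in $x$, $i$ and $f$. We may therefore fix $\omega$, independently of $f$, so that $\langle\tilde x-p,z-p\rangle\le\omega$ in all cases and for all $z\in C$.

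If $z\in D_{i+1}$, then
$$\langle R_ix-p,z-p\rangle=\langle\tilde x-p,z-p\rangle\le0.$$
If $z\in D_j$ with $j\ne i+1$, then
$$\langle R_ix-p,z-p\rangle=\langle\tilde x-p,z-p\rangle-\omega\le0.$$
The inequality extends to the closed convex hull $C$. Hence
$$P_CR_ix=\iota_{i+1}P_{\beta_{i+1}K}(\pi_{i+1}\tilde x). \tag{3.6}$$
In particular, $G(C)\subseteq D_1=\iota(K)$.

Finally, let $x=\iota_i(\beta_iy)$ with $y\in K$. If $i<N$, then $\pi_{i+1}\tilde x=b_i\beta_iy=\beta_{i+1}y$, so $P_CR_ix=\iota_{i+1}(\beta_{i+1}y)$. If $i=N$, then $\bar x=y$, and (3.5) gives $\pi_1\tilde x=y-cf(y)$. Together with (3.6), these identities prove (3.4). □

By a *deterministic method* we mean a rule producing query points $q_n\in C$ and iterates $x_n\in H_1$, both arbitrary functions of the answers $B_Nq_1,\dots,B_Nq_{n-1}$. The rule may use full knowledge of all the data other than $B_N$. Methods with finitely many evaluations per iteration, such as (1.3) and (3.1), are included by repeating iterates.

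**Theorem 3.3.** *Under the hypotheses of Theorem 3.2, let $C$, $\iota$ and $B_1,\dots,B_{N-1}$ be as constructed there. Each of the following holds for a suitable $B_N$ of class $\Sigma_N$.*

1. *$Fix(G)=\iota(Y)$, where $Y$ is any prescribed nonempty closed subset of $K$. Thus $Fix(G)$ can be nonconvex when $E=\mathbb R$. When $E=\ell^2$, it can be nonempty with no point nearest to $\iota(0)$.*
2. *For $E=\ell^2$: the system has no solution, although $C$ is bounded.*
3. *For $E=\ell^2$ and any prescribed deterministic method: $Fix(G)$ is a single point, and the iterates do not converge weakly to it.*

**Proof.** (1) Fix $y_0\in Y$ and put $f(y)=\frac14\operatorname{dist}(y,Y)(y-y_0)$. This is a $1$-Lipschitzian self-mapping of $K$ that vanishes on $Y$. If $y\notin Y$, then $\langle f(y),y_0-y\rangle<0$. Hence $VI(K,f)=Y$.

For the two examples take $Y=\{-1,1\}$ and $Y=\{\frac12(1+\frac1k)o_k:k\ge1\}$, where $\{o_k\}$ is orthonormal.

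(2) We use the classical Kakutani-type mapping (see [21])
$$h(y)=(1-\|y\|,y_1,y_2,\dots).$$
It maps $K$ into $K$ and is $\sqrt2$-Lipschitzian. A fixed point would have all coordinates equal, and hence zero, but $h(0)\ne0$. So $h$ has no fixed point.

For a $1$-Lipschitzian function $\psi:K\to[0,1]$, put
$$f(y)=\tfrac15\psi(y)(y-h(y)).$$
Then $\|f\|\le\frac25$, and $f$ has Lipschitz constant at most $(3+\sqrt2)/5<1$. If $\psi(y)>0$, then $\langle f(y),h(y)-y\rangle<0$. Therefore
$$Fix(G)=\iota(\psi^{-1}(0)). \tag{3.7}$$
The choice $\psi\equiv1$ proves (2).

(3) We use the same form of $f$ and construct $\psi$ while the method runs. The answer to the query $q_n$ is determined by the number $\psi(\bar q_n)$.

**Step 1.** *Construction of $\psi$.*

A *well* is a pair $(v,\epsilon)$ with centre $v\in\ell^2$ and $\epsilon>0$. Its value at $y$ is $\max\{\epsilon,\|y-v\|\}$. Fix a unit vector $o$. Start with the positive root $(o/2,1/2)$ and the negative root $(-o/2,1/2)$. We keep one current well of each sign, initially the root.

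At step $n$, let $\psi_n$ be the minimum of $1$ and the values of all wells created so far. Answer the query using $\psi_n(\bar q_n)$. Then choose a unit vector $o_n$ orthogonal to
$$o,\ o_1,\dots,o_{n-1},\ \bar q_1,\dots,\bar q_n.$$
At this step, the *child* of a well $(v,\epsilon)$ is $(v+\epsilon o_n,\epsilon/2)$. Proceed as follows.

- If $\langle\pi_1x_n,o\rangle\le0$, create the child of the current positive well and make it current. Reset the current negative well to the negative root.
- Otherwise, create the child of the current negative well and make it current.

Put $\psi=\inf_n\psi_n$. This function is $1$-Lipschitzian with values in $[0,1]$. Every centre lies in $K$, since its squared norm is at most $\frac14+\sum_{k\ge1}4^{-k}<1$.

**Step 2.** *The answers agree with $\psi$.*

Suppose the child of $(v,\epsilon)$ is created at step $n\ge k$. Since $o_n$ is orthogonal to $v$ and to $\bar q_k$,
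$$\|\bar q_k-v-\epsilon o_n\|^2=\|\bar q_k-v\|^2+\epsilon^2.$$
So the value of the child at $\bar q_k$ is at least that of its parent. By induction, $\psi(\bar q_k)=\psi_k(\bar q_k)$. Thus the constructed run is the run of the method on the problem defined by $\psi$.

**Step 3.** *There is exactly one zero, and the method misses it.*

We have $\psi(y)=0$ exactly when some sequence of wells satisfies $\epsilon\to0$ and $v\to y$. The wells other than the roots form one positive chain and a family of negative chains, separated by the resets.

Centres in different chains are at least $1/2$ apart. For chains of opposite signs, compare the coordinates along $o$. For two negative chains, compare the coordinates along the first new direction of either chain. Along an infinite chain the centres converge and $\epsilon\to0$. Hence the zeros of $\psi$ are exactly the limits of the infinite chains.

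Suppose that $\langle\pi_1x_n,o\rangle\le0$ infinitely often. Then the positive chain is the only infinite one, and its limit $y^*$ satisfies $\langle y^*,o\rangle=\frac12$. Otherwise $\langle\pi_1x_n,o\rangle>0$ for all large $n$. Then the last negative chain is the only infinite one, and its limit satisfies $\langle y^*,o\rangle=-\frac12$.

In both cases $Fix(G)=\{\iota y^*\}$ by (3.7), and $\langle\pi_1x_n,o\rangle$ does not tend to $\langle\pi_1\iota y^*,o\rangle$. □

## 4. Consequent results

**Corollary 4.1.** *Fix $N\ge2$, coefficients $\lambda_i>0$ and regions $\Sigma_i$, with $\Sigma_N$ the closure of its interior. Consider all systems (1.2), in all real Hilbert spaces, with $B_i$ of class $\Sigma_i$. The following are equivalent.*

1. *$\varrho\le1$.*
2. *$Fix(G)$ is always convex.*
3. *Whenever $Fix(G)\ne\emptyset$, every point has a nearest point in $Fix(G)$.*
4. *The system has a solution whenever $C$ is bounded.*
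5. *For each choice of $C,B_1,\dots,B_{N-1}$, some deterministic method converges strongly to a point of $Fix(G)$ for every $B_N$ with $Fix(G)\ne\emptyset$.*

**Proof.** Assume (1). Lemmas 2.3 and 2.4 give (2)–(4). Theorem 3.1 with $Q=H_2=H_1$, $A=I$, $F_1=F_2=0$ and $S_j=I$ gives (5). If (1) fails, Theorem 3.3 refutes each of (2)–(5). □

We next evaluate the criterion, beginning with the operators of [5]. If $\Sigma_i$ is the disc with real centre $p$ and radius $r$, then (1.4) becomes
$$g_i(t)=[(1-\lambda_ip)t+\lambda_ir]_+. \tag{4.1}$$

**Corollary 4.2.** *Let $N\ge2$, let $\Sigma_i$ describe the $\eta_i$-inverse-strongly monotone mappings, and put $\kappa_i=1-\lambda_i/(2\eta_i)$. Then $\varrho\le1$ if and only if one of the following holds:*

- *(a) $\kappa_i\ge0$ for all $i$;*
- *(b) one $\kappa_i$ is negative, all the others are positive, and $\sum_{i=1}^N1/\kappa_i\le0$.*

*For $N=2$ this is the condition*
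$$\frac{\lambda_1}{\eta_1}+\frac{\lambda_2}{\eta_2}\le4.$$
*Theorem 3.1 applies throughout this range, including its boundary. Theorem 3.3 applies everywhere outside it.*

**Proof.** Here $p=r=1/(2\eta_i)$, so $g_i(t)=[1-\kappa_i(1-t)]_+$. We first show that $\varrho\le1$ is equivalent to
$$\sum_{i=1}^N\kappa_is_i^2\ge0\quad\text{for all }s\in\mathbb R^N\text{ with }\sum_{i=1}^Ns_i=0. \tag{4.2}$$
If (4.2) holds, apply it to each coordinate of the vectors $\xi_{i+1}-\xi_i$. Since $[1-s]_+\le e^{-s}$,
$$\prod_ig_i(\langle\xi_i,\xi_{i+1}\rangle)\le\exp\Big(-\frac12\sum_i\kappa_i\|\xi_{i+1}-\xi_i\|^2\Big)\le1.$$
If $s$ violates (4.2), take unit vectors in a plane with successive signed angles $\epsilon s_i$. They close up because $\sum_is_i=0$. For small $\epsilon>0$, the product equals
$$1-\frac{\epsilon^2}2\sum_i\kappa_is_i^2+O(\epsilon^4)>1.$$

Clearly (a) implies (4.2). Suppose that $\kappa_j<0$. Testing vectors with two nonzero entries shows that (4.2) requires $\kappa_i>0$ for all $i\ne j$. In that case, for fixed $s_j$, the minimum of the sum in (4.2) is
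$$\Big(\kappa_j+\Big(\sum_{i\ne j}\kappa_i^{-1}\Big)^{-1}\Big)s_j^2$$
by the Cauchy–Schwarz inequality. This is nonnegative for all $s_j$ exactly under (b). For $N=2$, condition (4.2) reads $\kappa_1+\kappa_2\ge0$. □

The hypothesis of [5] is that all $\kappa_i$ are positive. With more information on the operators, all the coefficients can exceed the classical bound at once.

**Corollary 4.3.** *Let $N\ge2$, $0\le m<M$ and $\lambda_1=\dots=\lambda_N=\lambda$. Let every $\Sigma_i$ describe the mappings $B$ with*
$$\langle Bx-By-m(x-y),\ M(x-y)-(Bx-By)\rangle\ge0,\qquad\forall x,y\in C.$$
*Then $\varrho\le1$ if and only if*
$$\lambda\le\frac2M\quad(N\text{ even}),\qquad\lambda\le\frac2{M-m\tan^2\frac{\pi}{2N}}\quad(N\text{ odd}).$$

**Proof.** The region is the disc with diameter $[m,M]$. Thus $g_i(t)=[r+kt]_+$, where $r=\lambda(M-m)/2$ and $k=1-\lambda(M+m)/2$. Put $\theta=1$ for even $N$ and $\theta=\cos(\pi/N)$ for odd $N$.

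The cyclic quadratic form $\sum_is_is_{i+1}$ has eigenvalues $\cos(2\pi j/N)$. Hence the mean of the numbers $\langle\xi_i,\xi_{i+1}\rangle$ lies in $[-\theta,1]$. Both endpoints are attained with all these numbers equal: take planar vectors with successive angles $2\pi\lfloor N/2\rfloor/N$ or $0$.

The arithmetic–geometric mean inequality now gives $\varrho^{1/N}=\max\{r+k,\ r-\theta k\}$. We always have $r+k=1-\lambda m\le1$. The inequality $r-\theta k\le1$ is equivalent to $\lambda\big(M-m\frac{1-\theta}{1+\theta}\big)\le2$, which is the stated bound. □

For a single variational inequality, monotonicity and Lipschitz continuity suffice. For systems they do not, however small the coefficients are.

**Corollary 4.4.** *Let $N\ge2$. Suppose that each $\Sigma_i$ describes either the $\eta_i$-inverse-strongly monotone mappings or the monotone $M_i$-Lipschitzian mappings, where $M_i>0$. If the second case occurs at least once, then $\varrho>1$ for all positive $\lambda_1,\dots,\lambda_N$, and Theorem 3.3 applies.*

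**Proof.** Let the second case occur at $j$. Take all the vectors in (1.5) equal, except $\xi_{j+1}$, which makes a small angle $s>0$ with the others. Every region contains $0$, and $\Sigma_j$ contains $\mathrm iM_j$. Hence
$$\varrho\ge(\cos s+\lambda_jM_j\sin s)\cos s>1.\qquad\square$$

## 5. Examples and convergence analysis

In this section $Q=H_2=H_1$, $A=I$ and $F_1=F_2=0$, so that $\Gamma=C$. The first example shows that (1.3) has to be modified.

**Example 5.1.** Let $C=H_1=\mathbb R$, $N=2$, $B_1=I$, $B_2=0$ and $S=I$. Take $\eta_1=\eta_2=1$, $\lambda_1=3$ and $\lambda_2=1$. Then $G=-2I$ and $\mathcal F=\{0\}$. By Corollary 4.2, iteration (3.1) converges to $0$. Iteration (1.3), started at $x_0=1$, gives $z_1=-2$ and $C_2=(-\infty,-\frac12]$. It discards the solution in its first step.

By (1.4), $\varrho\le\Lambda$. So the criterion includes every case in which $G$ is shown to be nonexpansive by multiplying the Lipschitz bounds in (2.5). The gap between $\varrho$ and $\Lambda$ can be arbitrarily large.

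**Example 5.2.** Let $N=2$, $\lambda_1=\lambda_2=1$ and $k>0$. For nonexpansive mappings $U_1,U_2:C\to H_1$, put
$$B_1=(1+k)I-U_1,\qquad B_2=(1-k)I-U_2.$$
The regions are the discs of radius $1$ about $1\pm k$. By (4.1),
$$\varrho=\max_{|t|\le1}\,[1-kt]_+[1+kt]_+=1,\qquad\Lambda=(1+k)^2.$$
Thus Theorem 3.1 applies for every $k$, although $-B_2$ is strongly monotone when $k>2$.

In particular, take $k=4$, $C=\{(s,t)\in\mathbb R^2:0\le t\le s\}$, $U_1\equiv(9,3)$ and $U_2\equiv(-4,2)$. Let $x=(2,1)$. For small $d=(d_1,d_2)$,
$$P_CR_1(x+d)=(1-4d_1,0),\qquad W(x+d)=(-16d_1,2),\qquad G(x+d)=(1-8d_1)(1,1).$$
With $d=\epsilon(1,-2)$ we get
$$\langle G(x+d)-Gx,d\rangle=8\epsilon^2>5\epsilon^2=\|d\|^2.$$
So $I-G$ is not monotone, and $G$ is not conically averaged. The removal of the last projection in Lemma 2.4 is therefore essential.

Finally, the threshold is also visible in finite dimensions, in the number of evaluations needed. Let $S_j=S$ for all $j$, and put
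$$\operatorname{res}(x)=\|x-Gx\|+\|x-Sx\|,\qquad x\in C.$$

**Proposition 5.3.**

1. *Let $\varrho\le1$ and $\mathcal F\ne\emptyset$. With $\alpha_n=\frac12$ and $\tau=1/(2L)$, iteration (3.1) satisfies*
$$\min_{1\le k\le n}\operatorname{res}(u_k)\le\frac{7L\operatorname{dist}(x_0,\mathcal F)}{\sqrt n}.$$
*Each iteration uses two values of each $B_i$ and one value of $S$.*
2. *Under the hypotheses of Theorem 3.2, put $\epsilon_0=c/(6L)$. For every $d\ge1$ there is a finite family of problems in dimension $2N(d+2)$ that differ only in $B_N$. Each has exactly one common solution, and $\operatorname{diam}C$ is bounded independently of $d$. Any method, possibly randomized, that uses at most $k$ values of $B_N$ returns a point with $\operatorname{res}\le\epsilon_0$ with probability at most $(k+1)2^{-d}$ on some member of the family.*

**Proof.** (1) Here
$$\delta_n\ge\tfrac34\|u_n-v_n\|^2+\tfrac14\|y_n-Sy_n\|^2,\qquad\|y_n-u_n\|\le\tfrac32\|u_n-v_n\|.$$
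Lemma 2.2 and the nonexpansiveness of $S$ give
$$\operatorname{res}(u_n)\le(2L+3)\|u_n-v_n\|+\|y_n-Sy_n\|.$$
By the Cauchy–Schwarz inequality and $L\ge1$,
$$\operatorname{res}(u_n)^2\le\big(\tfrac43(2L+3)^2+4\big)\delta_n\le49L^2\delta_n.$$
Now sum and use (3.2).

(2) Apply Theorem 3.2 with $E=\mathbb R^{d+1}$. Fix a unit vector $o\in E$, and put $K_0=K\cap o^\perp$ and $S=P_{\iota(K_0)}$. Let $V$ be a maximal subset of $K_0$ with mutual distances at least $\frac12$. The balls of radius $\frac12$ about its points cover $K_0$, so comparison of volumes gives $|V|\ge2^d$.

For $v\in V$, put $f_v(y)=\min\{\frac14,\|y-v\|\}\,o$. Then $VI(K,f_v)=\{v,-o\}$, and hence $\mathcal F=\{\iota v\}$.

Suppose that $\operatorname{res}(x)\le\epsilon_0$, and write $Sx=\iota y$ with $y\in K_0$. Since $G$ is $\Lambda$-Lipschitzian, (3.4) gives
$$\|y-P_K(y-cf_v(y))\|=\|Sx-GSx\|\le L\operatorname{res}(x)\le c/6.$$
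If $\|y-v\|\ge\frac14$, the coordinate of $P_K(y-co/4)$ along $o$ has absolute value at least $(c/4)/(1+c/4)\ge c/5$. This is impossible because $y\perp o$. So a successful output $x$ must place $y$ in the open ball of radius $\frac14$ about $v$.

These open balls are pairwise disjoint, and $f_v=o/4$ outside the ball about $v$. Fix the random choices of the method and run it with $f\equiv o/4$ for at most $k$ queries. The points $\bar q_1,\dots,\bar q_k$, together with the point $y$ associated with its output, meet at most $k+1$ of the balls. For every other $v$, the run with $f_v$ is identical and fails. Averaging over the random choices and over $v\in V$ proves the claim. □
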